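# Unsupervised Learning in Uncorrelated Noise: A Short Proof and a Brownian Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kosko's RABAM theorem asserts the stability of an adaptive neural network in two settings: finite-variance noise uncorrelated with the network's signals, and Brownian diffusion. Stability means that the mean energy never rises and, when amplifications are positive and signals strictly increasing, that it falls away from equilibrium. We give a short proof of the first assertion in full. Each Hebbian synapse is treated as a linear neuron, so that a single identity covers activation, learning, and annealing. The same identity gives convergence in probability to the equilibrium set when states and variances stay bounded, and exponential noise suppression when the state stays in one nondegenerate energy well. Both consequences assume positive amplifications and signal slopes. The Brownian assertion is false, for both Hebbian and competitive learning. We give a counterexample and prove a corrected energy balance for Hebbian networks under explicit smoothness and boundedness conditions.

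## I. STABILITY UNDER TWO KINDS OF NOISE

Why should a network keep descending its energy surface while noise acts on every neuron and synapse? Does learning need a separate argument? Does it matter what kind of noise is applied?

Kosko [8] addressed these questions with the *random adaptive bidirectional associative memory* (RABAM). His main result, the RABAM theorem, concerns a *noise model* [8, (51)–(55)] and a *diffusion model* [8, (47)–(50)]. It states that both are globally stable, and asymptotically stable when signals are strictly increasing and amplifications positive. His proof fixes the meaning of these terms. *Global stability* means that the mean energy is bounded and nonincreasing. *Asymptotic stability* means that it decreases strictly unless the network is at equilibrium. We use the terms in the same sense.

**The theorem cannot be proved as printed, because its diffusion half is false.** We prove the noise half in Sections II and III and draw its consequences in Section IV. Section V refutes the diffusion half and supplies a replacement.

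Kosko's proof is the only earlier one we know. It starts from the deterministic stability calculation and carries three families of equations through an expectation. A second energy calculation, in terms of velocities, then treats noise suppression, and it is repeated for annealing. Here there is one family of equations and one calculation. We use neither the deterministic theorem nor a probability density for the state, and we do not differentiate under an expectation.

The gain is one of economy, and the ingredients are known. The energy function and the idea of averaging it are Kosko's [7], [8]. The underlying gradient structure goes back to Cohen and Grossberg [2], and van der Schaft [11] gives a recent account for Hopfield networks with inputs. Dong and Hopfield [4] also place neurons and synapses under one energy. Kozachkov, Slotine, and Krotov [9] treat synapses as a layer with its own signal function, which is the viewpoint we adopt.

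## II. SYNAPSES AS LINEAR NEURONS

The noiseless network, or ABAM, has activations $x_i$, $y_j$ and synapses $m_{ij}$ that obey

$$\dot x_i=a_i(x_i)\Big[\sum_j S_j(y_j)m_{ij}-b_i(x_i)\Big],\tag{1}$$

$$\dot y_j=a_j(y_j)\Big[\sum_i S_i(x_i)m_{ij}-b_j(y_j)\Big],\tag{2}$$

$$\dot m_{ij}=S_i(x_i)S_j(y_j)-m_{ij}.\tag{3}$$

For each neuron, $a\ge0$ and $b$ are continuous, and $S$ is bounded and continuously differentiable with $S'\ge0$. Kosko assumes that the integrals $\int_0^uS'b$ are bounded in $u$. We need them only bounded below.

Collect all the variables in $z=(x,y,M)$, and let one index $k$ range over neurons and synapses alike. Give each synapse the data of a linear neuron:

$$a_{ij}=1,\qquad S_{ij}(m)=m,\qquad b_{ij}(m)=m.$$

Write $S(z)$ for the vector of all signals and put $H(s)=\sum_{i,j}s_is_js_{ij}$. Then (1)–(3) become the single equation

$$\dot z_k=f_k:=a_kg_k,\qquad g_k:=(\partial_kH)(S(z))-b_k(z_k).\tag{4}$$

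A learning network is thus a nonlearning network with a fixed cubic interaction. Kosko's energy becomes

$$L(z)=\sum_k\int_0^{z_k}S_k'(\theta)b_k(\theta)\,d\theta-H(S(z)),\tag{5}$$

and the chain rule gives

$$\partial_kL=-S_k'g_k.\tag{6}$$

The infimum $L_*$ of $L$ is finite, since $\frac12m_{ij}^2-S_iS_jm_{ij}\ge-\frac12S_i^2S_j^2$. An *equilibrium* is a zero of $f$. The *dissipation* is the continuous function

$$D=\sum_ka_kS_k'g_k^2\ge0.$$

## III. THE NOISE MODEL AND THE RABAM THEOREM

The noise model is

$$\dot z_k=f_k(z)+n_k(t).\tag{7}$$

The processes are jointly measurable, the noise has locally integrable paths, and $z$ solves the integrated form of (7) for all $t\ge0$. The symbol $\dot z_k$ denotes the right side of (7). The mean energy is $V(t)=E\,L(z(t))$, and $V(0)$ is finite.

As in [8], each $n_k(t)$ has mean zero and finite variance $\sigma_k^2(t)$, and it is uncorrelated with the signal terms. We use exactly the two instances of this hypothesis that appear in [8, (58), (60)]:

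$$E[n_kS_k'g_k]=0,\qquad E[n_kf_k]=0.\tag{8}$$

Kosko also assumes unspecified smoothness conditions that let $d/dt$ commute with $E$. In their place we state the explicit condition

$$\int_0^tE|n_kS_k'g_k|\,dr<\infty\quad\text{for all }k\text{ and }t.\tag{9}$$

### A. RABAM Theorem for the Noise Model

*Under (7)–(9), for all $t\ge0$,*

$$V(t)+\int_0^tE\,D(z(r))\,dr=V(0).\tag{10}$$

*Hence $V$ is nonincreasing and lies in $[L_*,V(0)]$. If all $a_k>0$ and $S_k'>0$, and $s<t$, then $V(t)<V(s)$ unless, with probability one, $z(r)$ is an equilibrium for every $r\in[s,t]$.*

*Proof.* Paths are absolutely continuous and $L$ is continuously differentiable. So (6) and (7) give, at almost every time,

$$\frac{d}{dt}L(z)=-\sum_kS_k'g_k\,(a_kg_k+n_k)=-D-\sum_kn_kS_k'g_k.\tag{11}$$

Integrate over $[0,t]$ and take expectations, which exist because $L$ and $D$ are bounded below. The noise term has mean zero by (8), (9), and Fubini's theorem. This proves (10).

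If $V(t)=V(s)$, then almost surely the continuous nonnegative function $D(z(r))$ vanishes on $[s,t]$. When every $a_kS_k'$ is positive, $D=0$ forces $f=0$. Q.E.D.

### B. Scope of the Theorem

*1) Regularity.* If one grants Kosko's interchange of $d/dt$ and $E$, then (9) is unnecessary, since averaging (11) gives $\dot V=-E\,D$ directly.

The advantage of (9) is that it can be checked. It holds if the variances are locally bounded and each neuron has bounded $S'$ and $S'b$, as with logistic $S$ and polynomial $b$. Indeed $L\ge\frac14\sum m_{ij}^2-\text{const}$, so $E\,m_{ij}(0)^2<\infty$. The formula

$$m_{ij}(t)=e^{-t}m_{ij}(0)+\int_0^te^{r-t}(S_iS_j+n_{ij})\,dr$$

then bounds $E\,m_{ij}^2$, and hence $E(S_k'g_k)^2$, on finite intervals. The Cauchy–Schwarz inequality gives (9).

*2) Strictly increasing signals.* In [8] this phrase means $S'>0$. The strict conclusion also holds under the literal reading, which lets $S'$ have zeros.

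Suppose all $a_k>0$ and $V(t)=V(s)$, so that almost surely $S_k'g_k=0$ on $[s,t]$. On a time interval where $g_k\ne0$, the path $z_k$ stays in $\{S_k'=0\}$. This set contains no interval, so $z_k$ is constant there. Thus $f_k(f_k+n_k)=f_k\dot z_k=0$ almost everywhere. By Fubini's theorem and (8), $E f_k^2=0$ at almost every time in $[s,t]$. Path continuity gives $f(z)=0$ on all of $[s,t]$ almost surely.

*3) Competitive learning.* Kosko's theorem lists the competitive drift $f_{ij}=S_j(S_i-m_{ij})$ only for diffusions. If this drift is used in (7), with $L$ and $g$ unchanged, the proof of (10) goes through with $g_{ij}f_{ij}$ in place of $g_{ij}^2$ in $D$. For $0\le S_j\le1$, the inequality $AB\ge-\frac14(A-B)^2$ gives

$$g_{ij}f_{ij}\ge-\tfrac14S_i^2S_j(1-S_j)^2.$$

So $V$ is nonincreasing in Kosko's idealization $S_j(y_j)\in\{0,1\}$. For a merely steep sigmoid we obtain only this error bound.

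*4) Strength of the noise hypothesis.* Condition (8) is restrictive. By (10), a network started at a unique global minimizer of $L$ cannot move, so its noise must vanish.

Yet (8) allows arbitrarily large variances. Take one neuron in each field, with $a=1$, $b(\theta)=\theta$, $S=\tanh$, and no activation noise. For $\Theta$ uniform on $[0,2\pi]$ and any constant $c$, the processes

$$x=y=0,\qquad m=e^{-t}\cos(\Theta+ce^t),\qquad n=-c\sin(\Theta+ce^t)$$

satisfy (7)–(9), and the synaptic noise $n$ has variance $c^2/2$.

## IV. CONVERGENCE, NOISE SUPPRESSION, AND ANNEALING

What does a falling mean energy say about the state? By itself it does not imply convergence, even without noise. In the two-neuron network above, remove the noise and replace $b_i$ by the constant $-2$. If $|m(0)|\le1$, then $|m|\le1$ and $\dot x\ge1$ forever. Some confinement of the state is therefore needed.

### A. Convergence Theorem

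*Assume (7)–(9), with all $a_k>0$ and $S_k'>0$. If a nonempty compact set $K$ contains no equilibrium, then*

$$\int_0^\infty P\{z(t)\in K\}\,dt\le\frac{V(0)-L_*}{\min_KD}.\tag{12}$$

*If the variances are bounded in time, then $P\{z(t)\in K\}\to0$. If in addition $z(t)$ is bounded in probability, then its distance to the equilibrium set tends to zero in probability.*

*Proof.* Inequality (12) follows from (10) and $D\ge(\min_KD)\mathbf 1_K$.

Choose a smooth $\psi\ge\mathbf 1_K$ whose support is compact and contains no equilibrium. The function $E\,\psi(z(t))$ is integrable on $[0,\infty)$, by (12) applied to that support. It is Lipschitz when the variances are bounded, since $|\nabla\psi\cdot(f+n)|\le C(1+|n|)$. A nonnegative integrable Lipschitz function tends to zero, because each time it exceeds a fixed height it encloses a triangle of fixed area. (This is Barbalat's argument [5].)

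For the last claim, apply this to the set of points of norm at most $R$ that lie at distance at least $\varepsilon$ from all equilibria, and let $R\to\infty$. Q.E.D.

Kosko's noise suppression theorem compares mean-squared velocities with the noise variances. It invokes nondegenerate Hessian conditions without specifying them. We make them precise by confining the state to one nondegenerate well. The rate then follows from Polyak's comparison of energy with dissipation [10].

### B. Noise Suppression Theorem

*Under (7) and (8),*

$$E\,\dot z_k^2=\sigma_k^2+E f_k^2\ge\sigma_k^2.\tag{13}$$

*Assume also (9), $a_k>0$, and $S_k'>0$. Suppose that $z(t)$ almost surely stays in a compact set $K$ in which $z^*$ is both the only equilibrium and the only minimizer of $L$. Suppose that $L$ is $C^2$ near $z^*$, with positive definite Hessian at $z^*$. Then*

$$E|z(t)-z^*|^2\le Ce^{-\lambda t},\qquad 0\le E\,\dot z_k^2(t)-\sigma_k^2(t)\le Ce^{-\lambda t},\tag{14}$$

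*where $C,\lambda>0$ depend only on the network and on $K$.*

*Proof.* Square (7) and use (8) to get (13). By (6),

$$f_k=-\frac{a_k}{S_k'}\,\partial_kL,\qquad D=\sum_k\frac{a_k}{S_k'}\,(\partial_kL)^2.$$

Taylor's theorem shows that, near $z^*$, each of $L-L(z^*)$, $D$, and $|f|^2$ lies between two positive multiples of $|z-z^*|^2$. These functions are continuous and positive elsewhere on $K$, so such bounds hold throughout $K$.

In particular $D\ge\lambda[L-L(z^*)]$ on $K$ for some $\lambda>0$. By (10), $\dot V\le-\lambda[V-L(z^*)]$ almost everywhere. Hence

$$V(t)-L(z^*)\le e^{-\lambda t}\max_K\,[L-L(z^*)].$$

The same comparisons and (13) now give (14). Q.E.D.

The theorem gives convergence from above. We do not claim that each mean-squared velocity is monotone.

Nondegeneracy without confinement would not suffice. Consider a noiseless network with locally Lipschitz drift, solutions defined for all $t\ge0$, and an unstable equilibrium, degenerate or not. For some $\delta>0$ and every integer $N\ge1$, there is a trajectory that stays within $\delta/2$ of this equilibrium until time $N$ and later reaches distance $\delta$. Select that trajectory with probability $c/N^2$, where $c=6/\pi^2$. Then $E\int_N^\infty|f|\,dt\ge c\delta/(2N^2)$, so $E|f|^2$ cannot decay exponentially.

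### C. Annealing Theorem

*Replace $n_k$ in (7) by $\sqrt{T_k(t)}\,n_k$, where the temperatures $T_k\ge0$ are deterministic, measurable, and locally bounded. The preceding three theorems hold under their stated hypotheses, with the variances $\sigma_k^2$ replaced by $T_k\sigma_k^2$.*

*Proof.* Multiplying $n_k$ by $\sqrt{T_k}$ preserves (8) and (9). Q.E.D.

## V. BROWNIAN DIFFUSIONS AND THE ITÔ CORRECTION

The diffusion model is

$$dz_k=f_k(z)\,dt+\sigma_k(t)\,dW_k.\tag{15}$$

The $W_k$ are independent standard Brownian motions, and the $\sigma_k$ now denote deterministic diffusion parameters. It is well known that convergence in such equations requires the noise to fade. Appleby, Cheng, and Rodkina [1] study this for systems with one equilibrium, and Dereich and Kassing [3] study convergence under cooling. For RABAM networks the obstruction is elementary.

### A. Diffusion Counterexample Theorem

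*1) Take one neuron in each field, with $a=1$, $b(\theta)=\theta$, $S_i=\tanh$, and $S_j$ logistic of any steepness. Use either the Hebbian or the competitive law in (15), with positive constant $\sigma_k$ and $z(0)=0$. Then $V(t)>V(0)$ for some $t$, and almost surely $z(t)$ does not converge.*

*2) Take any Hebbian network of Section II in which some synapse $m_{ij}$ has a constant diffusion parameter $\sigma>0$. There are $T,\delta>0$ such that every solution of (15) on $[0,\infty)$ satisfies*

$$\sup_{s\le t\le s+T}E\,g_{ij}(z(t))^2\ge\delta^2\quad\text{for all }s\ge0.$$

*If $V(0)<L_*+\delta^2/2$, then $V(t)>V(0)$ for some $t$.*

*Proof.* 1) The network meets all the assumptions of Section II, with bounded neuronal integrals, $a>0$, and $S'>0$. Its drift is smooth and has linear growth, so (15) has a unique global solution.

Put $u=\tanh x$ and $v=S_j(y)\in(0,1)$. Since $\int_0^x\theta S_i'(\theta)\,d\theta=\int_0^u\operatorname{artanh}w\,dw\ge u^2/2$,

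$$L\ge\tfrac12u^2(1-v^2)+\int_0^y\theta S_j'(\theta)\,d\theta+\tfrac12(m-uv)^2.$$

Thus $L(0)=0$ and $L>0$ elsewhere. If $V(t)\le V(0)$ for all $t$, then $z\equiv0$ almost surely. Equation (15) would give $\sigma_kW_k(t)=-tf_k(0)$, which is impossible.

On any path along which $z(t)$ converges, the sequence

$$\sigma_k[W_k(N+1)-W_k(N)]=z_k(N+1)-z_k(N)-\int_N^{N+1}f_k\,dt$$

also converges. Its terms are independent, identically distributed, nondegenerate Gaussian variables, so this event has probability zero.

2) Let $c=\sup|S_iS_j|$. Since $m_{ij}=S_iS_j-g_{ij}$,

$$\sigma[W_{ij}(s+T)-W_{ij}(s)]=\big[S_iS_j-g_{ij}\big]_s^{s+T}-\int_s^{s+T}g_{ij}\,dt.$$

Taking $L^2$ norms gives

$$\sigma\sqrt T\le2c+(2+T)\sup_{s\le t\le s+T}\|g_{ij}(z(t))\|_2.$$

Choose $T$ so that $\sigma\sqrt T=2c+1$, and put $\delta=1/(2+T)$. This proves the first claim.

Replacing $m_{ij}$ by $S_iS_j$ lowers $L$ by exactly $\frac12g_{ij}^2$. Hence $L\ge L_*+\frac12g_{ij}^2$, and so $\sup_tV(t)\ge L_*+\delta^2/2$. Q.E.D.

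Where does the argument in [8] fail for diffusions? Kosko correctly observes that the Itô and Stratonovich readings of (15) agree. But the two readings of $\int\sigma_k\,\partial_kL(z)\,dW_k$ differ, because this integrand depends on the state. The Stratonovich integral obeys the ordinary chain rule, while the Itô integral has mean zero. The argument needs both properties at once. The standard stochastic Lyapunov calculation [6] restores the missing term.

### B. Corrected Diffusion Theorem

*Consider a Hebbian network of Section II in which each neuron has $S\in C^2$ and $b\in C^1$, with $S'$, $S''$, $S'b$, and $(S'b)'$ bounded. Let the $\sigma_k$ be measurable and bounded, and let $z$ solve (15) on $[0,\infty)$ from a deterministic initial state. Then*

$$V(t)+\int_0^tE\,D\,dr=V(0)+\frac12\sum_k\int_0^t\sigma_k^2\,E\,\partial_k^2L\,dr\le V(0)+C\int_0^t|\sigma|^2dr.\tag{16}$$

*The constant $C$ depends only on the network, the initial state, and a bound on $|\sigma|$.*

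*Proof.* Itô's formula and (6) give

$$dL=\Big(-D+\frac12\sum_k\sigma_k^2\,\partial_k^2L\Big)dt+\sum_k\sigma_k\,\partial_kL\,dW_k.$$

By variation of constants, $m_{ij}(t)$ is a uniformly bounded term plus $\int_0^te^{r-t}\sigma_{ij}\,dW_{ij}$. So $E|M(t)|^2$ is bounded in $t$. The hypotheses bound $|\partial_kL|$ and $|\partial_k^2L|$ by a constant times $1+|M|$. The stochastic integrals therefore have mean zero, and $E|\partial_k^2L|$ is bounded in $t$. Integrate and take expectations. Q.E.D.

Suppose also that all $a_k>0$ and $S_k'>0$, and let $K$ be a nonempty compact set without equilibria. By (16), the expected time spent in $K$ up to time $t$ is at most

$$\frac{V(0)-L_*+C\int_0^t|\sigma|^2dr}{\min_KD}.$$

This stays bounded if $\int_0^\infty|\sigma|^2dr<\infty$. For small constant $\sigma$, the expected long-run fraction of time in $K$ is $O(|\sigma|^2)$.

## VI. CONCLUSIONS

Once a Hebbian synapse is viewed as a linear neuron, the RABAM theorem for uncorrelated noise is the average of the single identity (11). Under the positivity and confinement conditions of Section IV, convergence, noise suppression, and annealing follow without another energy calculation.

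Brownian noise falls outside this argument because it supplies energy. Since $\partial^2L/\partial m_{ij}^2=1$, each synapse contributes at the mean rate $\sigma_{ij}^2/2$. The mean energy can therefore rise, and trajectories need not settle. What survives, under the hypotheses of Section V-B, is that weak Brownian noise keeps the network in any given compact set without equilibria for only a small fraction of the time.
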